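# Exact convexification of max-plus pruning on the spin group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-plus methods for quantum gate synthesis rank their basis functions by solving max-min problems over a group of gates. Gaubert, Qu and Sridharan proved that the full unitary group can be replaced by its convex hull in these problems without changing the value. We ask whether this remains true for matchgate circuits, which form the much smaller group Spin(n), and we prove that it does for every n. An explicit map, depending only on the function being ranked, sends each point of the convex hull to a group element that is at least as good against every competing function. For k qubits, the pruning problem thereby becomes a concave maximization in k(2k−1) variables, although the matrices have size $2^k$. The same exactness follows for local gates, oriented Grassmannians and real rank-one tensors.

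## I. INTRODUCTION

The max-plus method of McEneaney [McE07] represents the value function of an optimal control problem as an envelope of basis functions. Their number grows exponentially with the horizon, so most of them have to be discarded. The choice relies on the *importance metric* of each function, which is the largest margin by which it beats all the others somewhere in the state space [GMQ11].

In quantum gate synthesis [SGJM10], the state space is a group, and the basis functions are affine with linear parts in that group. Computing an importance metric is then a nonconvex problem. Gaubert, Qu and Sridharan [GQS14] showed that on the unitary group it has the same value as its relaxation to the convex hull. Their proof uses the singular value decomposition and the tangent cones of the spectral ball.

When the available Hamiltonians generate a smaller group, the importance metric should be measured on that group. A basic case is that of free fermions, or matchgate circuits, which on $k$ qubits form the group $\mathrm{Spin}(2k)$ [JM08]; see [CBG+26] for recent work on their synthesis. The spectral ball is no longer an exact relaxation (Example 1). Is the convex hull of the spin group exact? The argument of [GQS14] does not apply, because there is no comparable normal form: the hull of $\mathrm{Spin}(n)$ has dimension $2^{n-1}$, while left and right translations supply only $n(n-1)$ parameters.

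We show that the answer is yes for every $n$ (Theorem 1). The projection of the group onto its Lie algebra is a convex body, and it has an explicit section along which all the functions in the pruning problem are concave. Every point of the convex hull is dominated by the point of the section with the same projection.

Convex hulls and hidden convexity of $SO(n)$ are studied in [SPW15, RSW23]. Those results concern linear functions of the rotation matrix, whereas ours concern linear functions of its spin lift. The projection we use is the generalized Cayley map of Kostant and Michor [KM01]. On a maximal torus, its support function is essentially the maximal product overlap of a W state, found in [TST10].

Our proof also borrows from optimal transport. Kim and McCann [KM12] and Figalli, Kim and McCann [FKM11] related convexity of differences of costs to a fourth-order condition, nonnegative cross-curvature. The exchange of the roles of two points in Section IV is adapted from that theory. Their theorem assumes injectivity and nondegeneracy properties which fail here, since our projection folds and is generically four-to-one. The main work is to prove the fourth-order inequality for the spin group and to control the other three sheets. The resulting spaces satisfy the synthetic curvature condition of Léger, Todeschi and Vialard [LTV24] and, to our knowledge, are new examples of it. Other costs on Grassmannians are considered in [Ngu23].

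Section II states the pruning problem and constructs the section. Section III proves the fourth-order inequality. Section IV proves exactness, and Section V gives examples and consequences.

We use the following notation; see [LM89] for background. The Clifford algebra of $\mathbb R^n$, with $e_ie_l+e_le_i=-2\delta_{il}$, is identified with the exterior algebra. The monomials $e_I$ are orthonormal for $\langle\cdot,\cdot\rangle$, with norm $|\cdot|$, and $\iota_i$ is contraction with $e_i$. We write $\tau(X)$ for the scalar part of $X$ and $\pi(X)\in\Lambda^2$ for its bivector part. The group $G=\mathrm{Spin}(n)$ consists of the products of an even number of unit vectors. It contains $-1$, has Lie algebra $\Lambda^2$, and acts isometrically by left and right multiplication. For $g\in G$ and $u\in\Lambda^2$,
$$\langle g,X\rangle=\tau(g^{-1}X),\qquad u^2=-|u|^2+u\wedge u .$$
A bivector is *simple* if $u\wedge u=0$. In matrix formulas, and in particular inside a trace or determinant, bivectors are read as skew-symmetric $n\times n$ matrices.

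## II. PRUNING ON THE SPIN GROUP

### A. Problem class

For $n=2k$, the Jordan–Wigner representation realizes $G$ as the matchgate group on $k$ qubits, and $\langle X,Y\rangle$ becomes $2^{-k}\operatorname{Re}\operatorname{trace}(X^*Y)$. The basis functions are
$$\omega_i(X)=\langle P_i,X\rangle+\alpha_i,\qquad P_i\in G,\quad \alpha_i\in\mathbb R,\quad i=0,\dots,m .$$
This class is preserved by propagation, since a constant control multiplies $P_i$ by an element of $G$. The importance metric of $\omega_0$ is
$$\delta_0=\max_{X\in G}\ \min_{1\le i\le m}\ \langle P_i-P_0,X\rangle+\alpha_i-\alpha_0, \tag{1}$$
and its convex relaxation is
$$\max_{X\in \operatorname{conv}G}\ \min_{1\le i\le m}\ \langle P_i-P_0,X\rangle+\alpha_i-\alpha_0. \tag{2}$$

### B. Coordinates on the group

Until Theorem 1 we assume $n=2k\ge6$. The other dimensions will follow by restriction.

Given an orthonormal basis, put $\xi_j=e_{2j-1}\wedge e_{2j}$. In a suitable basis, any bivector has the normal form $b=\sum_j b_j\xi_j$ with $b_1\ge\dots\ge b_k\ge0$. Likewise any element of $G$ has the form
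$$\pm\prod_j(c_j+s_j\xi_j),\qquad c_j,s_j\ge0,\quad c_j^2+s_j^2=1 . \tag{3}$$
For a bivector $b$, set $c_j=(1+b_j^2)^{-1/2}$, $s_j=b_jc_j$, and
$$E(b)=1+b+\tfrac12 b\wedge b+\dots=\prod_j(1+b_j\xi_j),$$
$$N(b)=|E(b)|,\qquad g(b)=\frac{E(b)}{N(b)},\qquad \kappa(b)=1-\sum_j s_j^2 .$$
By (3), the elements of $G$ with nonzero scalar part are the $\pm g(b)$, and they are dense. The remaining elements have a simple bivector part of norm at most 1. If $\sigma_l(b)$ is the $l$-th elementary symmetric function of $b_1^2,\dots,b_k^2$, then
$$N^2=\det(I+b)=\sum_l\sigma_l,\qquad \kappa N^2=\sum_l(1-l)\sigma_l,\qquad N-\langle\nabla N,b\rangle=\kappa N. \tag{4}$$

Let $H$ be the compact set of elements (3) with sign $+$ and $\sum_j s_j^2\le1$, over all orthonormal bases. It consists of the $g(b)$ with $\kappa(b)\ge0$ and the unit simple bivectors. Let $H_0=\{g(b):\kappa(b)>0\}$. Both sets are stable under inversion and conjugation.

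### C. The projection onto bivectors

**Lemma 1.** *The set $K=\pi(G)$ is a convex body, and $\pi:H\to K$ is a homeomorphism. Its inverse $\Gamma$ is smooth on $\operatorname{int}K=\pi(H_0)$.*

*Proof.* For a unit bivector $v$ and $t>0$ we have $\pi(g(tv))=\varphi(t)v$, where $\varphi(t)=t/N(tv)$. By (4), $t\varphi'/\varphi=\kappa(tv)$, which is strictly decreasing in $t$.

If $v$ is not simple, $\varphi$ increases until $\kappa(tv)=0$ and then decreases. If $v$ is simple, $\varphi$ increases to 1 and $g(tv)\to v\in H$. Also $\pi(-g(b))=\pi(g(-b))$.

Hence $K$ meets each ray from the origin in a segment, $\pi:H\to K$ is a continuous bijection of compact sets, and $\pi(H_0)$ is $K$ without the outer endpoints of these segments. The differential of $b\mapsto b/N(b)$ is $N^{-1}(\mathrm{Id}-b\otimes\nabla\log N)$, which is invertible when $\kappa\ne0$. So $\pi(H_0)$ is the interior of $K$, and $\Gamma$ is smooth there.

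For convexity, it suffices to find at each outer endpoint $z$ a linear form whose maximum over $K$ is positive and attained at $z$. If $z$ is a unit simple bivector, take $\langle z,\cdot\rangle$. Otherwise $z=b/N(b)$ with $\kappa(b)=0$, and we take $\langle w,\cdot\rangle$ with $w=\sum_j s_jc_j\xi_j$.

We use the following inequality. For real $x_j$ and weights $t_j>0$ with $t=\sum t_j\le1$,
$$\prod_j\bigl(1+t_j(x_j^2-1)\bigr)\ge1+t(\bar x^2-1),\qquad \bar x=\frac1t\sum_j t_jx_j .$$
For two factors the difference of the two sides is
$$t_1t_2\Bigl[\frac{(x_1-x_2)^2}{t_1+t_2}+(x_1^2-1)(x_2^2-1)\Bigr]\ge t_1t_2(x_1x_2-1)^2\ge0 .$$
The general case follows by induction, all factors being nonnegative.

Take $t_j=s_j^2$ and $x_j=a_j/b_j$ for the indices with $b_j>0$. For all real $a_1,\dots,a_k$ this gives
$$\sum_j s_jc_ja_j\le \frac{1}{N(b)}\prod_j(1+a_j^2)^{1/2}.$$
By von Neumann's trace inequality, $\langle w,a\rangle\le N(a)/N(b)$ for every bivector $a$. The points $a/N(a)$ are dense in $K$, so $\langle w,\cdot\rangle\le1/N(b)=\langle w,z\rangle$ on $K$. ∎

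Put $\rho(z)=\tau(\Gamma(z))$. If $z$ is a unit simple bivector, then $\Gamma(z)=z$. For every other $z\in K$,
$$\Gamma(z)=\rho\,E(z/\rho),\qquad \rho=\rho(z)>0 . \tag{5}$$
The next proof shows that $\rho(z)$ is then the largest root of $\prod_j(\rho^2+z_j^2)=\rho^{2k-2}$.

**Lemma 2.** *Let $g\in G$, $z=\pi(g)$, $r=\tau(g)\neq0$ and $\rho=\rho(z)$. Then $g=rE(z/r)$, $|r|\le\rho$, and $\kappa\bigl(z/\sqrt{\rho|r|}\bigr)\ge0$. If $|r|<\rho$, then $|r|$ is determined by $z$ and $\kappa(z/r)<0$.*

*Proof.* The first claim follows from $g=\pm g(b)$. Since $|z|<1$, we have $\rho>0$. Both $r^2$ and $\rho^2$ solve $\nu(x)=1$, where
$$\nu(x)=xN(z/\sqrt x)^2=\sum_l\sigma_l(z)x^{1-l},\qquad \nu'(x)=(\kappa N^2)(z/\sqrt x).$$
The function $\nu$ is either strictly convex on $(0,\infty)$ or equal to $x+|z|^2$. As $\nu'(\rho^2)\ge0$, the root $\rho^2$ is the largest. There is at most one other root, and $\nu'<0$ there.

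If $|r|=\rho$ we are done. Otherwise the arithmetic-geometric mean inequality gives
$$0=\frac{\nu(\rho^2)-\nu(r^2)}{\rho^2-r^2}=1-\sum_{l\ge2}\sigma_l(z)\sum_{i=1}^{l-1}\rho^{-2i}r^{-2(l-i)}\le1-\sum_{l\ge2}\frac{(l-1)\sigma_l(z)}{(\rho|r|)^{l}}=\nu'(\rho|r|).\qquad∎$$

## III. AN INEQUALITY FOR PAIRS OF BIVECTORS

The goal of this section is Proposition 1, which is the fourth-order condition mentioned in the introduction. We start from a standard identity for bivectors, which can be checked on basis elements:
$$\langle u\wedge v,p\wedge y\rangle=\langle u,p\rangle\langle v,y\rangle+\langle u,y\rangle\langle v,p\rangle-\operatorname{tr}(upvy). \tag{6}$$
For positive weights $h=(h_1,\dots,h_n)$, write $h_I=\prod_{i\in I}h_i$ and $|F|_h^2=\sum_I h_IF_I^2$.

**Lemma 3.** *If $p,y\in\Lambda^2$ and $|p|_h=|y|_h=1$, then $|p\wedge p-y\wedge y|_h\le2$, and $\sum_{I\ni i}h_I(y\wedge y)_I^2\le1$ for each $i$.*

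*Proof.* After rescaling the basis we may take $h=1$. The bivectors $u=p-y$ and $v=p+y$ are orthogonal. By (6),
$$|u\wedge v|^2=|u|^2|v|^2-\operatorname{tr}(u^2v^2)\le|u|^2|v|^2\le4,$$
because $|u|^2+|v|^2=4$. For the second claim, write $y=e_i\wedge x+y'$ with $x$ and $y'$ free of $e_i$. Then $|\iota_i(y\wedge y)|=2|x\wedge y'|\le2|x||y'|\le1$. ∎

Fix $b=\sum b_j\xi_j$ in normal form, so that $c_1\le\dots\le c_k$, and write $\kappa=\kappa(b)$. Define weights by $\gamma_{2j-1}=\gamma_{2j}=c_j$. Let $T$ be the self-adjoint automorphism of the exterior algebra with $Te_i=\sqrt{\gamma_i}\,e_i$. Set
$$s=Tb=\sum_j s_j\xi_j,\qquad \Omega=\tfrac12 s\wedge s,\qquad q_b(u)=\tfrac12\langle b\wedge b,u\wedge u\rangle,$$
$$Q(y)=|y|_\gamma^2+\langle\Omega,y\wedge y\rangle=|Ty|^2+q_b(Ty). \tag{7}$$

The form $Q$ also describes the Hessian of $N$. With $C=\operatorname{diag}(\gamma)$, we have the matrix identity $(I+b)^{-1}=C^{1/2}(C-s)C^{1/2}$. Hence, for $y=Tv$,
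$$N(b+tv)=N(b)\det\bigl(I+t(C-s)y\bigr)^{1/2}.$$
The second derivative of the last factor at $t=0$ is $\langle s,y\rangle^2-\frac12\operatorname{tr}(CyCy)-\frac12\operatorname{tr}(sysy)$. By (6), this gives
$$\nabla^2N(b)[v,v]=N(b)\,Q(Tv). \tag{8}$$

**Lemma 4.**

*(a) If $\kappa\ge0$, then $|q_b(u)|\le|u|^2$ for all $u$. If $\kappa<0$, then $q_b(u)>|u|^2$ for some $u$.*

*(b) If $\kappa\ge0$, then $Q(y)\ge\kappa|y|^2$.*

*(c) If $\kappa\ge0$, then $Q(y)\ge\kappa\,|y|_\gamma^2/(c_2^2c_3^2)$.*

*Proof.* Let $u_j=\langle u,\xi_j\rangle$, and let $U_{jl}$ be the off-diagonal $2\times2$ blocks of $u$. Then
$$q_b(u)=2\sum_{j<l}b_jb_l\,(u_ju_l-\det U_{jl}).$$
So the eigenvalues of $q_b$ are the numbers $\pm b_jb_l$ for $j<l$, together with those of the $k\times k$ matrix $M$ with zero diagonal and off-diagonal entries $b_jb_l$.

(a) Since $M$ is symmetric with nonnegative entries, its largest eigenvalue is its spectral radius and is at least each entry. Moreover $I-M=\operatorname{diag}(1+b_j^2)-(b_jb_l)_{j,l}$ is positive semidefinite exactly when $\sum b_j^2/(1+b_j^2)\le1$.

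(b) The form $Q$ splits in the same way. Its part in the variables $y_j=\langle y,\xi_j\rangle$ is
$$\sum_j c_j^2y_j^2+2\sum_{j<l}s_js_ly_jy_l=\kappa\sum_j y_j^2+\sum_{j<l}(s_jy_l+s_ly_j)^2 .$$
On the block $(j,l)$ its least eigenvalue is $c_jc_l-s_js_l$. Since $0<c_jc_l+s_js_l\le1$,
$$c_jc_l-s_js_l=\frac{1-s_j^2-s_l^2}{c_jc_l+s_js_l}\ge\kappa .$$

(c) Let $-\ell$ be the least eigenvalue of $q_b$, so that $0\le\ell\le1$ by (a). Put $\beta^2=\sum_{j\ge2}b_j^2$. We claim that
$$\ell\le\min(b_1^2,\,b_1\beta).$$
The eigenvalues $\pm b_jb_l$ satisfy this bound, and $M\succeq-b_1^2I$. It remains to show $M\succeq-b_1\beta I$ when $0<\beta<b_1$.

Let $t=\sum_{j\ge2}b_ju_j$ and $R=\sum_{j\ge2}u_j^2$, so that $t^2\le\beta^2R$. Expanding $\sum_{2\le j<l}(b_ju_l+b_lu_j)^2\ge0$ gives $2\sum_{j\ge2}b_j^2u_j^2\le\beta^2R+t^2$. Therefore
$$\sum_{j,l}M_{jl}u_ju_l\ge2b_1u_1t-\tfrac12(\beta^2R-t^2)\ge-b_1\beta u_1^2-\frac{b_1}{\beta}t^2-\frac{b_1}{\beta}(\beta^2R-t^2)=-b_1\beta(u_1^2+R).$$
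This proves the claim. Using (4), we obtain
$$(1-\ell)(1+b_1^2)\ge1-\ell^2\ge1-b_1^2\beta^2\ge1-\sigma_2(b)\ge\kappa N(b)^2 .$$
Hence $1-\ell\ge\kappa/\prod_{j\ge2}c_j^2\ge\kappa/(c_2^2c_3^2)$, and (7) gives (c). ∎

For the rest of the section assume $\kappa>0$, and put $D=\kappa+|\Omega|^2$. Let $t=\sum_{j\ge3}s_j^2$, so that $t\le1-s_1^2-s_2^2$. Then
$$D=c_1^2c_2^2-t(1-s_1^2-s_2^2)+\sum_{3\le j<l}s_j^2s_l^2\ \le\ c_1^2c_2^2-t^2+\tfrac12t^2\ \le\ c_1^2c_2^2. \tag{9}$$

**Lemma 5.** *For $y\ne0$, the 4-vector $\Xi=\Omega+\kappa\,y\wedge y/Q(y)$ satisfies $|\iota_i\Xi|^2\le D$ for $i=1,2$.*

*Proof.* We treat $i=1$; the other case is symmetric. Put $s'=s-s_1\xi_1$ and $c'=(1-|s'|^2)^{1/2}$, so that $0<c'\le c_2$. Let $A=\iota_1\Omega=s_1e_2\wedge s'$ and $B=\iota_1(y\wedge y)$. Then
$$\kappa+|A|^2=(c_1c')^2\le D .$$
Let $y'$ be the part of $y$ free of $e_1$ and $e_2$. Let $Q'$ be the form (7) attached to $b'=b-b_1\xi_1$, for which $\kappa(b')=c'^2$. We have
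$$Q(y)-\langle A,B\rangle=c_1^2y_{12}^2+\sum_{l\ge3}c_1\gamma_l(y_{1l}^2+y_{2l}^2)+Q'(y'),$$
and $Q'(y')\ge c'^2|y'|^2$ by Lemma 4(b).

Choose the weights
$$h_2=\min(c_1,c'),\qquad h_1=c_1^2/h_2,\qquad h_l=c'\quad(l\ge3).$$
Then $h_1h_2=c_1^2$, and $h_2c'\le h_1c'=\max(c_1c',c_1^2)\le c_1\gamma_l$ for $l\ge3$. Also $h_I\ge(c_1c')^2$ for every 4-element set $I$ containing 1. Together with Lemma 3, these facts give
$$Q(y)-\langle A,B\rangle\ \ge\ |y|_h^2\ \ge\ c_1c'|B|=\sqrt{\kappa+|A|^2}\;|B| .$$
Squaring and using $\langle A,B\rangle^2\le|A|^2|B|^2$, we find $2Q(y)\langle A,B\rangle+\kappa|B|^2\le Q(y)^2$. Hence
$$|\iota_1\Xi|^2=|A|^2+\kappa\,\frac{2Q(y)\langle A,B\rangle+\kappa|B|^2}{Q(y)^2}\le|A|^2+\kappa\le D.\qquad∎$$

**Proposition 1.** *If $\kappa(b)>0$, then for all $p,y\in\Lambda^2$,*
$$S:=Q(p)\,Q(y)+\kappa\,\langle p\wedge p,\,y\wedge y\rangle\ \ge\ 0 .$$

*Proof.* By homogeneity and symmetry, assume $|p|_\gamma=|y|_\gamma=1$ and $q:=Q(y)\le Q(p)$. Lemma 4(b) gives $q>0$. Put
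$$F=p\wedge p,\quad Y=y\wedge y,\quad \lambda=\min\Bigl(q,\frac\kappa D\Bigr),\quad \eta=\frac{\lambda D}{\kappa}\in(0,1],\quad \Xi=\Omega+\frac\kappa\lambda Y .$$
Since $qQ(p)\ge(q-\lambda)q+\lambda Q(p)$,
$$S\ge(q-\lambda)q+\lambda\bigl(1+\langle\Xi,F\rangle\bigr).$$
By Lemma 3,
$$\langle\Xi,F-Y\rangle\ge-2|\Xi|_{1/\gamma}\ge-1-|\Xi|_{1/\gamma}^2 .$$
From $|\Xi|^2-|\Omega|^2=\frac\kappa\lambda\langle Y,\Xi+\Omega\rangle$ and $\langle\Omega,Y\rangle=q-1$, we get
$$\langle\Xi,Y\rangle=\frac\eta D|\Xi|^2+1-\eta+\lambda-q .$$
Combining the last three displays gives
$$S\ \ge\ (q-\lambda)^2+\lambda\Bigl[\,1-\eta-\frac1D\sum_{|I|=4}\Bigl(\frac D{\gamma_I}-\eta\Bigr)\Xi_I^2\Bigr]. \tag{10}$$
If $\eta=1$, the bracket is nonnegative, because $\gamma_I\ge c_1^2c_2^2\ge D$ by (9).

Otherwise $\lambda=q$. Then Lemma 5 applies to $\Xi$, and Lemma 4(c) gives $\eta\ge D/(c_2^2c_3^2)$. Let $d=|I\cap\{1,2\}|$. We have $\gamma_I\ge c_1^dc_2^2c_3^{2-d}$, so by (9)
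$$\frac D{\gamma_I}\le\Bigl(\frac D{c_1^2c_2^2}\Bigr)^{d/2}\Bigl(\frac D{c_2^2c_3^2}\Bigr)^{1-d/2}\le\eta^{1-d/2}\le\eta+\frac d2(1-\eta).$$
The sum in (10) is therefore at most
$$\frac{1-\eta}2\bigl(|\iota_1\Xi|^2+|\iota_2\Xi|^2\bigr)\le(1-\eta)D,$$
and the bracket is again nonnegative. ∎

## IV. CONVEXIFICATION OF THE SPIN GROUP

Call a linear form $f$ on the Clifford algebra *tame* if $f\circ\Gamma$ is concave on $K$ and the maximum of $f$ over $G$ is attained on $H$. A critical point of a concave function is a maximizer, so:

> $(\ast)$ If $f$ is tame, every critical point of $f|_G$ lying in $H_0$ maximizes $f$ over $G$.

We prove tameness first for a family of forms built from bivectors, and then for the forms $\langle1-P,\cdot\rangle$ that occur in pruning.

**Lemma 6.** *For all $u,w\in\Lambda^2$, the form $f=\langle w-u^2,\cdot\rangle$ is tame.*

*Proof.* For $r\ne0$,
$$f\bigl(rE(z/r)\bigr)=\langle w,z\rangle+r|u|^2-q_z(u)/r . \tag{11}$$
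Let $z(t)$ be an affine path in $\operatorname{int}K$, and put $\rho=\rho(z(t))$ and $b=z/\rho$. Then $\kappa(b)>0$ and $(\rho b)''=0$. For every smooth function $\psi$ it follows that
$$\bigl(\rho\,\psi(b)\bigr)''=\rho''\bigl(\psi-\langle\nabla\psi,b\rangle\bigr)+\rho\,\nabla^2\psi[b',b'] .$$
Fix $t$, use the notation of Section III for $b(t)$, and set $y=Tb'$ and $p=T^{-1}u$.

First take $\psi=N$. Since $\rho N(b)=1$, formulas (4) and (8) give $\rho''=-\rho\,Q(y)/\kappa$.

Next take $\psi(b)=|u|^2-q_b(u)$. Then $\psi-\langle\nabla\psi,b\rangle=Q(p)$ by (7), and
$$\nabla^2\psi[b',b']=-\langle u\wedge u,b'\wedge b'\rangle=-\langle p\wedge p,y\wedge y\rangle .$$
By (11) and Proposition 1,
$$\bigl(f(\Gamma(z(t)))\bigr)''=-\frac\rho\kappa\Bigl[Q(p)Q(y)+\kappa\langle p\wedge p,y\wedge y\rangle\Bigr]\le0 .$$
So $f\circ\Gamma$ is concave on $\operatorname{int}K$, and on $K$ by continuity.

Now let $g\in G$ with $r=\tau(g)\ne0$, and put $z=\pi(g)$ and $\rho=\rho(z)$. By (11),
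$$f(\Gamma(z))-f(g)=(\rho-r)\bigl(|u|^2\pm q_a(u)\bigr),\qquad a=z/\sqrt{\rho|r|},$$
where the sign is that of $r$. This is nonnegative by Lemmas 2 and 4(a). By density, $f\le f\circ\Gamma\circ\pi$ on all of $G$, so the maximum is attained on $H$. ∎

**Proposition 2.** *For every $P\in G$, the form $\langle1-P,\cdot\rangle$ is tame.*

*Proof. Concavity.* Let $z(t)$ be an affine path in $\operatorname{int}K$, and put $x(t)=\Gamma(z(t))$. Then $u=x^{-1}x'$ is a bivector, $x''=x(u^2+u')$, and $\pi(x'')=0$.

Fix $t$, and let $f=\langle-u'-u^2,\cdot\rangle$. The function
$$g\mapsto\langle-x'',g\rangle=f(x^{-1}g)$$
on $G$ is critical at $g=1$, because $\pi(x'')=0$. So $f|_G$ is critical at $x^{-1}\in H_0$. By Lemma 6 and $(\ast)$, this point is a global maximizer. Comparing $g=1$ with $g=P$ gives $\langle1-P,x''\rangle\le0$. This proves concavity on $\operatorname{int}K$, and hence on $K$.

*Location of the maximum.* We may assume $P\ne1$. Let $x$ maximize $\langle1-P,\cdot\rangle$ over $G$, and put $\bar x=-x^{-1}P$, $r=\tau(x)$ and $\bar r=\tau(\bar x)$. The maximal value is
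$$r+\bar r\ge1-\tau(P)>0 .$$
Replacing $x$ by $x\exp(tu)$ replaces $\bar x$ by $\exp(-tu)\bar x$. The first and second order optimality conditions are therefore
$$\pi(x)=\pi(\bar x)=:z,\qquad \langle-u^2,x+\bar x\rangle\ge0\quad\text{for all }u\in\Lambda^2. \tag{12}$$
Let $\rho=\rho(z)$. By Lemma 2, $|r|,|\bar r|\le\rho$, and in particular $\rho>0$. There are three cases.

If $r=\rho$, then $x=\Gamma(z)\in H$.

If $\bar r=\rho$, then $\bar x=\Gamma(z)\in H$. Both $\pi$ and $\Gamma$ commute with conjugation, so $x$ commutes with $\Gamma(\pi(x))=\bar x$. Hence $-\bar x^{-1}P=x$, and $\bar x$ is also a maximizer.

Suppose finally that $r,\bar r<\rho$. Since $r+\bar r>0$, both lie in $(-\rho,\rho)$, and one of them is nonzero. By Lemma 2, $\kappa$ is negative at a multiple of $z$, so $z$ is not simple. Consequently both $r$ and $\bar r$ are nonzero. Lemma 2 now gives $|r|=|\bar r|$, so $r=\bar r>0$ and
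$$x=\bar x=rE(z/r),\qquad \kappa(z/r)<0 .$$
But (11) and (12) then say that $q_{z/r}(u)\le|u|^2$ for all $u$. This contradicts Lemma 4(a), so the third case does not occur. ∎

If $n\ge2$ is odd or smaller than 6, embed $\mathbb R^n$ in $\mathbb R^{2k}$ with $k\ge3$. By (5) and the normal form, $\Gamma$ maps $K\cap\Lambda^2\mathbb R^n$ into $\mathrm{Spin}(n)$. This slice is therefore $\pi(\mathrm{Spin}(n))$. We keep the names $K$ and $\Gamma$ for the slice and the restricted map.

**Theorem 1.** *Let $n\ge2$ and $G=\mathrm{Spin}(n)$. For every $P\in G$, the function $z\mapsto\langle1-P,\Gamma(z)\rangle$ is concave on $K$, and*
$$\langle1-P,X\rangle\le\langle1-P,\Gamma(\pi(X))\rangle\qquad\text{for all }X\in\operatorname{conv}G. \tag{13}$$
*Consequently, for all $P_0,\dots,P_m\in G$ and all real $\alpha_0,\dots,\alpha_m$, problems (1) and (2) have the same value. This value is given by the concave maximization problem*
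$$\delta_0=\max_{z\in K}\ \min_{1\le i\le m}\ \langle1-P_0^{-1}P_i,\Gamma(z)\rangle+\alpha_i-\alpha_0 . \tag{14}$$
*If $X$ solves (2), then $-P_0\,\Gamma\bigl(\pi(-P_0^{-1}X)\bigr)$ solves (1).*

*Proof.* By restriction, it suffices to prove concavity and (13) for $n=2k\ge6$. Concavity is part of Proposition 2.

Let $g\in G$ with $\pi(g)\in\operatorname{int}K$, and put $x=\Gamma(\pi(g))\in H_0$. The function
$$P\mapsto\langle x-g,P\rangle=\langle1-x^{-1}g,\ x^{-1}P\rangle$$
on $G$ is critical at $P=1$, since $\pi(x-g)=0$. By Proposition 2 and $(\ast)$, applied to $\langle1-x^{-1}g,\cdot\rangle$ at $x^{-1}$, it is maximal there. This is (13) for $X=g$.

Such elements $g$ include all $\pm g(b)$ with $\kappa(b)\ne0$. They are dense, so (13) holds on $G$. If $X=\sum\lambda_jg_j$ is a convex combination of elements of $G$, then $\pi(X)\in K$ by Lemma 1, and concavity gives
$$\langle1-P,X\rangle\le\sum_j\lambda_j\langle1-P,\Gamma(\pi(g_j))\rangle\le\langle1-P,\Gamma(\pi(X))\rangle .$$

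Finally, the substitution $X=-P_0Y$ preserves $G$ and $\operatorname{conv}G$, and turns $\langle P_i-P_0,X\rangle$ into $\langle1-P_0^{-1}P_i,Y\rangle$. By (13), replacing $Y$ by $\Gamma(\pi(Y))\in G$ decreases none of these $m$ quantities. The remaining assertions follow. ∎

**Remark 1.** Problem (14) has $n(n-1)/2$ variables, and its objective can be evaluated without forming matrices of exponential size. The factors (3) of $\Gamma(z)$ come from the normal form of $z$ and one scalar root. Store each group element as a product of at most $n$ unit vectors. By Wick's formula, $\tau(v_1\cdots v_{2l})$ is the Pfaffian of the skew matrix with entries $-\langle v_i,v_j\rangle$ for $i<j$. The $m$ inner products in (14) then cost $O(mn^3)$ arithmetic operations.

## V. EXAMPLES AND CONSEQUENCES

**Example 1.** The relaxation to the spectral ball is not exact for matchgates on three qubits. Take $n=6$, $m=1$, $\alpha_0=\alpha_1$, $P_0=1$ and $P_1=\exp(tw)$, with $w=\xi_1+\xi_2+\xi_3$ and $t>0$ small. By the proof of Lemma 1, $\langle w,\cdot\rangle$ is maximal on $G$ at $s_1^2=s_2^2=s_3^2=1/3$. So
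$$\delta_0=\frac{2t}{\sqrt3}+O(t^2).$$
As an $8\times8$ matrix, $w$ has singular values $3,3,1,1,1,1,1,1$. The maximum over the spectral ball is therefore $3t/2+O(t^2)$, about 30% larger.

Theorem 1 also covers several other state spaces.

**Corollary 1.** *Let $\mathcal X$ be one of the following sets, with its standard inner product:*

1. *a real tensor product $\mathrm{Spin}(V_1)\otimes\dots\otimes\mathrm{Spin}(V_d)$ of spin groups;*
2. *the oriented Grassmannian of unit decomposable vectors in $\Lambda^dV$;*
3. *the unit rank-one tensors in a real tensor product $V_1\otimes\dots\otimes V_d$.*

*For all $P_0\in\mathcal X$ and $X\in\operatorname{conv}\mathcal X$, there is $U\in\mathcal X$ such that*
$$\langle P_0-P,X\rangle\le\langle P_0-P,U\rangle\qquad\text{for all }P\in\mathcal X .$$
*In particular, (1) and (2) have the same value when $G$ is replaced by $\mathcal X$.*

*Proof.* In cases 1 and 3 put $V=\bigoplus V_j$. The map $x_1\otimes\dots\otimes x_d\mapsto x_1\cdots x_d$ is a linear isometry into the Clifford algebra of $V$. In all three cases, $\mathcal Y=P_0^{-1}\mathcal X$ lies in $\mathrm{Spin}(V)$. By (13), it suffices to find a subspace $L\subset\Lambda^2V$ with
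$$\pi(\mathcal Y)\subset L,\qquad \Gamma(K\cap L)\subset\mathcal Y,$$
and to take $U=P_0\Gamma(\pi(P_0^{-1}X))$.

In case 1, take $L=\bigoplus\Lambda^2V_j$ and use the normal form in each $V_j$.

In case 2, take $L=W\wedge W^\perp$, where $W$ is the $d$-plane of $P_0$. In case 3, write $P_0=f_1\cdots f_d$ with unit $f_j\in V_j$, and take $L=\bigoplus f_j\wedge V_j$. Expansion in monomials gives $\pi(\mathcal Y)\subset L$ in both cases.

Every $z\in L$ then has a normal form $\sum z_jf_j\wedge f_j'$, where $P_0=\pm f_1\cdots f_d$ and the $f_j'$ are orthogonal to all the $f_i$. In case 2 this is the singular value decomposition. In case 3 it is immediate, with $f'_j\in V_j$. Hence, with $s_j=0$ for absent terms,
$$P_0\Gamma(z)=\pm f_1\cdots f_d\prod_j(c_j+s_jf_jf_j')=\pm\prod_j(c_jf_j-s_jf_j')\in\mathcal X .$$

The last assertion follows by applying the first to $-X$, since $\mathcal X=-\mathcal X$. ∎

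**Example 2.** The local gates on $k$ qubits are the matrices $e^{i\phi}U_1\otimes\dots\otimes U_k$ with $U_j\in SU(2)$. The normalized inner product of two of them is
$$\cos(\phi-\phi')\prod_j\tfrac12\operatorname{trace}(U_j^*U_j').$$
This is the inner product of $\mathrm{Spin}(2)\otimes\mathrm{Spin}(3)^{\otimes k}$. So the convex relaxation is exact for local gates on any number of qubits.

Let $\|\cdot\|_*$ be the norm on the span of $\mathcal X$ whose unit ball is $\operatorname{conv}\mathcal X$. It is the mass norm in case 2 and the tensor nuclear norm in case 3.

**Corollary 2.** *Let $P_0\in\mathcal X$ and $\|A-P_0\|_*<1$. Then $\langle A,\cdot\rangle$ has exactly one maximizer on $\mathcal X$. It equals $P_0\Gamma(z)$, where $z$ maximizes the concave function $\langle A,P_0\Gamma(\cdot)\rangle$ on $K\cap L$.*

*Proof.* Write $P_0^{-1}A=\varepsilon+(1-\varepsilon)(1-Z)$ with $0<\varepsilon\le1$ and $Z\in\operatorname{conv}\mathcal Y$. Theorem 1 applies to $1-Z$ by averaging, and to the scalar term by taking $P=-1$. This gives concavity.

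Let $Y$ maximize $\langle P_0^{-1}A,\cdot\rangle$ over $\operatorname{conv}\mathcal Y$, and put $U=\Gamma(\pi(Y))\in\mathcal Y$. Neither of the two terms decreases from $Y$ to $U$, so optimality forces $\tau(U)=\tau(Y)$. Then (13) reads $\langle P,U-Y\rangle\le0$ for all $P\in\mathrm{Spin}(V)$. This group is symmetric about 0 and its span contains $U-Y$, so $Y=U$.

The set of maximizers is thus a convex subset of the unit sphere, hence a single point. ∎

In case 3, Corollary 2 concerns best rank-one approximation. That problem is NP-hard in general [HL13], and its solution is known to be unique for almost all tensors [FO14]. The corollary gives an explicit region, with a radius independent of the order and the dimensions, in which the solution is always unique and is given by a convex program. The radius 1 is optimal. For $d\ge2$ and unit vectors $f_j'\perp f_j$, the tensor
$$A=\tfrac12\bigl(f_1\otimes\dots\otimes f_d+f_1'\otimes\dots\otimes f_d'\bigr)$$
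lies within nuclear distance 1 of $f_1\otimes\dots\otimes f_d$, and both of its rank-one terms give maximizers.

**Remark 2.** A set $\mathcal X$ with a cost $c$ has nonnegative cross-curvature in the sense of [LTV24, Definition 1.1] if, for all $x_0,x_1,\bar y\in\mathcal X$ and $0<t<1$, there is $x_t\in\mathcal X$ such that for all $y\in\mathcal X$,
$$c(x_t,\bar y)-c(x_t,y)\le(1-t)\bigl[c(x_0,\bar y)-c(x_0,y)\bigr]+t\bigl[c(x_1,\bar y)-c(x_1,y)\bigr].$$
For $c(x,y)=|x-y|^2$, this is Corollary 1 with $P_0=\bar y$ and $X=(1-t)x_0+tx_1$. Spin groups, oriented Grassmannians in the Plücker embedding, and the manifolds of unit real rank-one tensors therefore all have this property for the squared chordal distance.
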